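# The Price of Avoiding the SVD in Rotationally Invariant Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation in generalized linear models with a rotationally invariant design, by algorithms that access the design only through matrix-vector products. Several message passing algorithms of this kind aim to match Vector AMP (VAMP) without its singular value decomposition. We determine when this is possible, and at what cost. A bounded number of products suffices for all priors and channels if and only if the spectral distribution is determined by its moments. For every spectrum, we give the exact optimal error with a bounded number of products, and an algorithm that approaches it. For regular heavy-tailed spectra, we find the number of products needed to match VAMP up to a factor $\log d$, where $d$ is the dimension. For singular values with tail index $\alpha>2$ this number is $d^{1/(1+\alpha)}$, and if $\alpha\le4$, no algorithm below the threshold improves on the prior mean. The lower bounds allow adaptive queries and unlimited computation.

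## 1 Introduction

A generalized linear model (GLM) relates a signal $x^*\in\mathbb R^d$ to observations $y_1,\dots,y_n$ through a design $A\in\mathbb R^{n\times d}$ and a channel $P$:
$$g=Ax^*,\qquad y_i\sim P(\,\cdot\mid g_i)\quad\text{independently}.$$
For Gaussian $A$, generalized approximate message passing (GAMP) [Ran11] is optimal among first order methods [CMW20, MW22]. Rotationally invariant designs allow any distribution of singular values, and so can model correlated data. The benchmark for these designs is VAMP [MP17, RSF19, SRF16, ZJVM26], which starts from a singular value decomposition (SVD) of $A$.

Venkataramanan, Kögler and Mondelli [VKM22] proposed RI-GAMP, which replaces the SVD by finitely many free cumulants of the spectrum. Each iteration, including the estimation of the cumulants, takes a bounded number of products with $A$ and $A^{\sf T}$. They proved a state evolution for compactly supported spectra, and observed errors close to those of VAMP. This suggests that the moments of the spectrum are all that an algorithm needs. We ask for which spectra this is true, and what happens for the others.

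**Main contributions.** Theorem 1 gives the smallest error attainable with a bounded number of products, for any law of singular values with finite second moment. This error equals that of VAMP for all priors and channels exactly when the spectral law of $AA^{\sf T}$ is determined by its moments. The criterion fails for power laws and for log-normal spectra. In these cases no choice of denoisers or memory terms closes the gap.

Theorem 2 gives the cost of closing it. Suppose that the singular values have a regular heavy-tailed density $f$, and let $N_*$ solve $d\,f(N_*)=1$. Then any number of products much larger than $N_*$ suffices, and $o(N_*/\log d)$ products do not. For power laws, under a stability condition, the optimal error stays at the value from Theorem 1 throughout the latter range.

**Proof idea.** An algorithm exchanges vectors between the coordinate basis and the singular bases of $A$. We show that progress made in one basis acts in the other as a Gaussian observation of the signal. This reduces the GLM to scalar denoising and Gaussian linear regression. For the latter, a tiny perturbation of $A$ lets us round any algorithm with $N$ products to one of $e^{O(N^2\log d)}$ fixed polynomial programs. A union bound and a logarithmic integral then show that none of these programs can imitate a resolvent.

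**Comparison with SVD-free algorithms.** Convolutional AMP [Tak21], Memory AMP [LHK22, TLC21] and conjugate gradient versions of VAMP [SD22] are also designed to reach the VAMP fixed point. Their analyses assume a bounded spectrum. For such spectra, the algorithmic half of Theorem 1 is the familiar polynomial approximation of VAMP. Our lower bounds apply to all these methods.

**Other related work.** Optimality of a VAMP-type iteration for spiked models with bounded noise spectrum is proved in [DLM24]. We use the Haar conditioning technique of [RSF19, Tak20]. The link between conjugate gradients and moment problems goes back to [HS52], and Krylov methods for unbounded operators are studied in [CM21]. Our use of the logarithmic integral follows Krein's classical argument; see [Akh65, Koo88].

Matrix-vector lower bounds for linear algebra on specially constructed ensembles appear in [SER18, BHSW20, DLNR24]. The general reduction of [CDL+23] replaces $N$ adaptive products by a block Krylov space of dimension of order $N^2$. That loses too much here, and our rounding argument takes its place.

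## 2 Preliminaries

**Notation and definitions.** Limits are taken as $d\to\infty$ with $n/d=\delta$ fixed. We write "whp" for "with probability tending to one". Positive constants $C,c$ may change between lines. The index $a\in\{x,y\}$ denotes the signal side, of dimension $D_x=d$, or the observation side, of dimension $D_y=n$. Inequalities between pairs, strict or not, hold in both coordinates.

A law on $[0,\infty)$ is *determinate* if all its moments are finite and no other law on $[0,\infty)$ has the same moments.

**Rotationally invariant generalized linear models.** We assume the following throughout.

**(A1)** The entries of $x^*$ are i.i.d. copies of $X$, with $0<\operatorname{Var}X<\infty$. The design is $A=O^{\sf T}\Sigma Q$, with $O,Q$ Haar orthogonal. The matrix $\Sigma$ is $n\times d$ diagonal, and its diagonal entries $\lambda_i$ are i.i.d. copies of $\Lambda\ge0$, with $0<\mathbb E\Lambda^2<\infty$. The objects $x^*,O,\Sigma,Q$ are independent.

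**(A2)** $\mathrm{KL}\big(P(\cdot\mid g)\,\|\,P(\cdot\mid g')\big)\le C(g-g')^2$ for all real $g,g'$.

Assumption (A2) covers logistic regression, as well as linear regression and 1-bit compressed sensing with Gaussian noise. Some noise is necessary for our lower bounds. If $y=Ax^*$ and $X$ is discrete, then $y_1$ and one row of $A$ determine $x^*$.

Let $\mu_x$ and $\mu_y$ be the limiting eigenvalue laws of $A^{\sf T}A$ and $AA^{\sf T}$. They satisfy $s\,\mu_x(ds)=\delta s\,\mu_y(ds)$. Put $m_x=\mathbb EX^2$ and $m_y=m_x\int s\,d\mu_y$, so that $\|g\|^2/n\to m_y$ in probability. Let $G\sim\mathcal N(0,m_y)$ and $Y\sim P(\cdot\mid G)$, and let $Z$ be an independent standard Gaussian.

**Algorithms with $N$ products.** Such an algorithm receives $y$ and knows the laws in the model. It requests $N$ products $Av$ or $A^{\sf T}v$, one at a time, and returns $\hat x$. Each request, and the output, is an arbitrary measurable function of $y$, the earlier answers and a random seed. Answers are exact.

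## 3 The Limits of Matrix-Vector Algorithms

**Algorithm.** The upper bounds use VAMP with general spectral filters $F_t,H_t$. Start from $h^0=0$ and $b^0=0$, and compute
$$\hat x^t=\mathbb E\{X\mid w^t_xX+\sqrt{w^t_x}Z=h^t\},\qquad \hat g^t=\mathbb E\{G\mid B=b^t,\,Y=y\},\tag{1}$$
$$r^t=\frac1{\gamma_t}\Big(\frac{\hat x^t}{\operatorname{mmse}_x(w_x^t)}-h^t\Big),\qquad p^t=\tau_t\Big(\frac{\hat g^t}{\operatorname{mmse}_y(w_y^t)}-\frac{b^t}{\nu_t}\Big),\tag{2}$$
$$h^{t+1}=w_x^{t+1}r^t+F_t(A^{\sf T}A)A^{\sf T}(p^t-Ar^t),\qquad b^{t+1}=p^t-H_t(AA^{\sf T})(p^t-Ar^t).\tag{3}$$
The functions in (1) act entrywise. Here $1/\nu_t=1/m_y+w^t_y$, and $B$ is a Gaussian predictor of $G$: the error $G-B\sim\mathcal N(0,\nu_t)$ is independent of $B$, and $B$ is independent of $Y$ given $G$. The scalar parameters are defined next. Appendix D specifies the filters and adds two safeguards.

**State evolution.** Define
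$$\operatorname{mmse}_x(v)=\mathbb E\operatorname{Var}(X\mid\sqrt vX+Z),\qquad \operatorname{mmse}_y(v)=\mathbb E\operatorname{Var}(G\mid Y,\sqrt vG+Z).$$
For $u\in[0,\infty)^2$, put $\gamma=1/m_x+u_x$ and $\tau=1/u_y$. The errors of a filter $F$ at eigenvalue $s$ are
$$\varphi_x(F;s)=\frac{(1-sF(s))^2}{\gamma}+\tau sF(s)^2,\qquad \varphi_y(F;s)=\frac{s(1-F(s))^2}{\gamma}+\tau F(s)^2.$$
For a class $\mathcal F$ of filters containing $0$, let
$$\mathcal E_a(u;\mathcal F)=\inf_{F\in\mathcal F}\int\varphi_a(F;s)\,\mu_a(ds),$$
where only $F=0$ is allowed if $u_y=0$. The denoising map and the linear map are
$$\mathcal D_a(w)=\frac1{\operatorname{mmse}_a(w_a)}-\frac1{m_a}-w_a,\qquad \mathcal L_a(u;\mathcal F)=\frac1{\mathcal E_a(u;\mathcal F)}-\frac1{m_a}-u_a.$$
When $\mathcal F$ is a linear space containing the constants, the recursion
$$w^0=0,\qquad u^t=\mathcal D(w^t),\qquad w^{t+1}=\mathcal L(u^t;\mathcal F)\tag{4}$$
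increases to a finite fixed point (Lemma A.1). In (2), $\gamma_t$ and $\tau_t$ are the values of $\gamma$ and $\tau$ at $u^t$.

If $\mathcal F$ consists of all measurable functions, (4) is the state evolution of VAMP with posterior mean denoisers. We call its limit $(u^{\rm V},w^{\rm V})$. If $\mathcal F$ is the class $\mathcal P$ of polynomials, we call the limit $(u^{\rm P},w^{\rm P})$. Set
$$E_{\rm VAMP}=\operatorname{mmse}_x(w_x^{\rm V}),\qquad E_{\rm poly}=\operatorname{mmse}_x(w_x^{\rm P}).$$
The second quantity depends on the spectrum only through those of its moments that are finite.

**Main results.**

**Theorem 1.** *Assume (A1) and (A2).*

*(a) For every fixed $N$, every algorithm with $N$ products satisfies $\|\hat x-x^*\|^2/d\ge E_{\rm poly}-o_P(1)$.*

*(b) For every $\varepsilon>0$, an algorithm of the form (1)–(3) with a bounded number of products satisfies $\|\hat x-x^*\|^2/d\le E_{\rm poly}+\varepsilon$ whp.*

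*(c) If $\mu_y$ is determinate, then $E_{\rm poly}=E_{\rm VAMP}$ for every prior and channel. Otherwise, $E_{\rm poly}>E_{\rm VAMP}$ for every prior and every channel whose $\mathcal D_y$ is positive and strictly increasing.*

Channels of the last kind exist. For instance, if $Y$ is $G$ plus standard Gaussian noise, erased with probability $1/2$, then $\mathcal D_y(w)=v/(2v+1)$ with $v=1/m_y+w_y$.

For a growing number of products, we need a regular tail.

**(A3)** $\Lambda$ has a density $f$ of bounded variation. For some $\lambda_0\ge1$, the function $\lambda^2f(\lambda)$ is positive, continuous and nonincreasing on $[\lambda_0,\infty)$, and
$$\int_{\lambda_0}^\infty\frac{|\log f(\lambda)|}{\lambda^2}\,d\lambda<\infty.$$

The integral condition is Krein's condition for indeterminacy. For large $d$, let $N_*\ge\lambda_0$ be the solution of $d\,f(N_*)=1$. It is the location at which consecutive singular values are a distance of order one apart.

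**Theorem 2.** *Assume (A1)–(A3).*

*(a) If $N/N_*\to\infty$, some algorithm with $N$ products satisfies $\|\hat x-x^*\|^2/d\le E_{\rm VAMP}+o_P(1)$.*

*(b) Suppose that $\mathbb E\{G\mid Y\}$ is not almost surely zero. There is $c>0$, depending only on the model, such that every algorithm with $N=o(N_*/\log d)$ products satisfies $\|\hat x-x^*\|^2/d\ge E_{\rm VAMP}+c$ whp.*

*(c) Suppose that $f(\lambda)\asymp\lambda^{-1-\alpha}$ as $\lambda\to\infty$, with $\alpha>2$, and that $w^{\rm P}$ is stable. Then every algorithm with $N=o(d^{1/(1+\alpha)}/\log d)$ products satisfies $\|\hat x-x^*\|^2/d\ge E_{\rm poly}-o_P(1)$.*

Here *stable* means that there are points $w$ arbitrarily close to $w^{\rm P}$ with $\mathcal L(\mathcal D(w);\mathcal P)<w$. This holds if the recursion has a Jacobian $J$ at $w^{\rm P}$ of spectral radius less than one: move from $w^{\rm P}$ along $(I-J)^{-1}(1,1)^{\sf T}$.

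The factor $\log d$ between (a) and (b) remains open. For tails other than power laws, we do not identify the best constant in (b).

## 4 Examples

The two theorems give the following costs for matching VAMP.

| Singular values | Number of products |
|---|---|
| bounded, or $\mathbb Ee^{c\Lambda}<\infty$ | $O(1)$ for each fixed accuracy |
| $f(\lambda)\propto e^{-\lambda^\beta}$, $0<\beta<1$ | between $(\log d)^{1/\beta-1}$ and $(\log d)^{1/\beta}$ |
| $\log\Lambda\sim\mathcal N(0,\sigma^2)$ | $\exp\big((\sigma+o(1))\sqrt{2\log d}\big)$ |
| Pareto with index $\alpha>2$ | between $d^{1/(1+\alpha)}/\log d$ and $d^{1/(1+\alpha)}$ |

For a power law, a nonzero filter of degree $j$ makes $\int\varphi_x\,d\mu_x$ finite exactly when $4j+4<\alpha$. This makes $E_{\rm poly}$ explicit in the first two ranges of $\alpha$.

**Tail index $2<\alpha\le4$.** Only $F=0$ is admissible, so $\mathcal L_x=0$. Also $\mathcal L_y=u_x/\int s\,d\mu_y$, so the fixed point is stable. For every prior and channel, no algorithm with $o(d^{1/(1+\alpha)}/\log d)$ products has limiting error below $\operatorname{Var}X$. VAMP does better than $\operatorname{Var}X$ whenever $\mathbb E\{G\mid Y\}\ne0$.

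**Tail index $4<\alpha\le8$.** Only constant filters are admissible. Consider linear regression with a centered Gaussian prior and Gaussian noise. Then $\mathcal D$ is constant, so the fixed point is stable. A multiple of $A^{\sf T}y$, which costs one product, is therefore optimal among all algorithms with $o(d^{1/(1+\alpha)}/\log d)$ products.

## 5 Proof Sketch of Theorems 1 and 2

We measure progress by the inverse squared distances from $x^*$ and $g$ to the spans of the vectors seen so far. These precisions increase when the algorithm forms a query and when it receives an answer. Call the accumulated increases $\mathsf U$ and $\mathsf W$, respectively.

In the coordinate basis, the answers can be generated from Gaussian observations of total signal-to-noise ratio $\mathsf W$. This gives $\mathsf U\le\mathcal D(\mathsf W)$ up to a vanishing error (Lemma B.3). In the singular bases, the queries can be generated from Gaussian observations of total signal-to-noise ratio $\mathsf U$. This gives $\mathsf W\le\mathcal L(\mathsf U;\mathcal F)$, where $\mathcal F$ contains the filters that $N$ products can realize (Lemmas B.4 and B.5). Together the two inequalities trap $(\mathsf U,\mathsf W)$.

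Appendix A treats the recursion and the moment criterion. Appendix B carries out the argument above, Appendix C identifies $\mathcal F$, and Appendix D proves the upper bounds.

## References

[Akh65] N. I. Akhiezer. *The Classical Moment Problem*. Oliver and Boyd, 1965.

[AL86] O. Axelsson, G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numer. Math.*, 1986.

[BHSW20] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT, 2020.

[CDL+23] S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. FOCS, 2023.

[CM21] N. Caruso, A. Michelangeli. Krylov solvability of unbounded inverse linear problems. *Integral Equations Operator Theory*, 2021.

[CMW20] M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. COLT, 2020.

[DLM24] R. Dudeja, S. Liu, J. Ma. Optimality of approximate message passing algorithms for spiked matrix models with rotationally invariant noise. arXiv:2405.18081.

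[DLNR24] M. Dereziński, D. LeJeune, D. Needell, E. Rebrova. Fine-grained analysis and faster algorithms for iteratively solving linear systems. arXiv, 2024.

[HS52] M. Hestenes, E. Stiefel. Methods of conjugate gradients for solving linear systems. *J. Res. Nat. Bur. Standards*, 1952.

[Koo88] P. Koosis. *The Logarithmic Integral I*. Cambridge University Press, 1988.

[LHK22] L. Liu, S. Huang, B. Kurkoski. Memory AMP. *IEEE Trans. Inf. Theory*, 2022.

[MP17] J. Ma, L. Ping. Orthogonal AMP. *IEEE Access*, 2017.

[MW22] A. Montanari, Y. Wu. Statistically optimal first order algorithms: a proof via orthogonalization. arXiv:2201.05101.

[Ran11] S. Rangan. Generalized approximate message passing for estimation with random linear mixing. ISIT, 2011.

[RSF19] S. Rangan, P. Schniter, A. Fletcher. Vector approximate message passing. *IEEE Trans. Inf. Theory*, 2019.

[SD22] N. Skuratovs, M. Davies. Warm-starting in message passing algorithms. arXiv:2206.10776.

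[SER18] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.

[SRF16] P. Schniter, S. Rangan, A. Fletcher. Vector approximate message passing for the generalized linear model. arXiv:1612.01186.

[Tak20] K. Takeuchi. Rigorous dynamics of expectation-propagation-based signal recovery from unitarily invariant measurements. *IEEE Trans. Inf. Theory*, 2020.

[Tak21] K. Takeuchi. Bayes-optimal convolutional AMP. *IEEE Trans. Inf. Theory*, 2021.

[TLC21] F. Tian, L. Liu, X. Chen. Generalized memory approximate message passing. arXiv, 2021.

[VKM22] R. Venkataramanan, K. Kögler, M. Mondelli. Estimation in rotationally invariant generalized linear models via approximate message passing. ICML, 2022. arXiv:2112.04330.

[WV12] Y. Wu, S. Verdú. Functional properties of minimum mean-square error and mutual information. *IEEE Trans. Inf. Theory*, 2012.

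[ZJVM26] Y. Zhang, H. C. Ji, R. Venkataramanan, M. Mondelli. Optimal estimation in orthogonally invariant generalized linear models: spectral initialization and approximate message passing. arXiv:2602.09240.

## A The Recursion and the Moment Problem

**Lemma A.1.** *The maps $\mathcal D$ and $\mathcal L(\cdot\,;\mathcal F)$ are continuous. If $\mathcal F$ is a linear space containing the constants, both are nonnegative and nondecreasing, and (4) increases to a finite fixed point.*

*Proof.* The MMSE of a square integrable variable in Gaussian noise is continuous in the signal-to-noise ratio on $[0,\infty)$ [WV12]. On the observation side, apply this conditionally on $Y$ and use dominated convergence. Correcting the posterior mean linearly with a further independent observation gives
$$1/\operatorname{mmse}_a(v+v')\ge1/\operatorname{mmse}_a(v)+v'.$$
So $\mathcal D$ is nonnegative and nondecreasing, and $\operatorname{mmse}_a$ is strictly decreasing.

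With $B,\nu$ as in (1), the Gaussian maximum entropy bound and (A2) give
$$\tfrac12\log\frac{\nu}{\operatorname{mmse}_y(w_y)}\le I(G;Y\mid B)\le\mathbb E\,\mathrm{KL}\big(P(\cdot\mid G)\,\|\,P(\cdot\mid B)\big)\le C\nu.$$
Hence $\mathcal D_y\le(e^{2C\nu}-1)/\nu$, which is bounded because $\nu\le m_y$.

A small relative change of $(\gamma,\tau)$ causes a uniformly small relative change of $\varphi_a$. So $\mathcal E_a$ is continuous where $u_y>0$. As $u_y\to0$, it is squeezed between its values for $\mathcal F=\{0\}$ and for all functions, which have the same limit.

For a linear space, optimizing the scale of $F$ on the signal side, and of $H=1-F$ on the observation side, gives
$$\mathcal L_x=\sup_{F\in\mathcal F}\frac{(\int sF\,d\mu_x)^2}{\operatorname{Var}_{\mu_x}(sF)/\gamma+\tau\int sF^2d\mu_x},\qquad \mathcal L_y+\frac1{m_y}=\sup_{H\in\mathcal F}\frac{(\int H\,d\mu_y)^2}{\int sH^2d\mu_y/\gamma+\tau\operatorname{Var}_{\mu_y}(H)}.\tag{5}$$
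The suprema are over filters with finite denominator, and $0/0=0$. Both are nondecreasing in $u$, and $H=1$ gives $\mathcal L_y\ge0$. By Cauchy–Schwarz, $\mathcal L_x\le u_y\int s\,d\mu_x$. Thus $u_y^t$, $w_x^t$, $u_x^t$ and $w_y^t$ are bounded, in that order. ∎

We use two classical facts [Akh65, Chapters 1–2].

- A law on $[0,\infty)$ with infinite support and finite moments has a Gauss rule and a Radau rule for every $k$. These are laws on $[0,\infty)$. The first has $k$ atoms and matches the moments up to order $2k-1$. The second is supported on $0$ and $k$ further points, and matches them up to order $2k$.
- Let $\varrho$ be a measure with finite moments and no atom at $z\in\mathbb R$. Then $\inf\{\int R^2d\varrho:R\in\mathcal P,\ R(z)=1\}=0$ if and only if no other measure on $\mathbb R$ has the moments of $\varrho$.

**Lemma A.2.** *For $u_y>0$, let $\Delta_a(u)=\mathcal E_a(u;\mathcal P)-\mathcal E_a(u;\mathrm{all})$. Whether $\Delta_a(u)$ vanishes does not depend on $u$. Both $\Delta_x$ and $\Delta_y$ vanish if and only if $\mu_y$ is determinate.*

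*Proof.* Put $\zeta=\gamma\tau$ and $\mu=\mu_y$. Completing the square gives
$$\gamma\varphi_x=\frac{\zeta+s\,(1-(s+\zeta)F)^2}{s+\zeta},\qquad \gamma\varphi_y=\frac{\zeta s+(s-(s+\zeta)F)^2}{s+\zeta}.\tag{6}$$
So $\Delta_x$ and $\Delta_y$ are positive multiples of
$$\inf_R\int\frac{sR^2}{s+\zeta}\,d\mu\qquad\text{and}\qquad\inf_R\int\frac{R^2}{s+\zeta}\,d\mu,$$
where $R$ ranges over polynomials with $R(-\zeta)=1$.

If some moment of $\mu$ is infinite, the polynomials with finite integral form a finite-dimensional space. The support is infinite, so both infima are positive.

Suppose now that all moments are finite. Replacing the denominator by $s+1$ does not affect whether an infimum vanishes. The second classical fact then gives independence of $u$.

Let $\mu$ be determinate. Finite support is immediate, so assume infinite support. The Gauss rules $\mu_k$ converge weakly to $\mu$ by the method of moments. Let $R$ have degree $k$ and vanish at the atoms of $\mu_k$. Then $(R^2-1)/(s+\zeta)$ is a polynomial of degree $2k-1$, so
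$$\int\frac{R^2}{s+\zeta}\,d\mu=\int\frac{d\mu}{s+\zeta}-\int\frac{d\mu_k}{s+\zeta}\longrightarrow0.$$
The Radau rules, applied to $s(R^2-1)/(s+\zeta)$, give $\Delta_x=0$ in the same way.

Conversely, suppose that both infima vanish, and let $\mu'$ be a law on $[0,\infty)$ with the moments of $\mu$. Integrating the same two polynomials under $\mu$ and $\mu'$ gives, for every $\zeta>0$,
$$\int\frac{d\mu'}{s+\zeta}\ge\int\frac{d\mu}{s+\zeta},\qquad\int\frac{s\,d\mu'}{s+\zeta}\ge\int\frac{s\,d\mu}{s+\zeta}.$$
Since $s/(s+\zeta)=1-\zeta/(s+\zeta)$, both are equalities. The Stieltjes transforms agree, so $\mu'=\mu$. ∎

*Proof of Theorem 1(c).* In the determinate case the two recursions coincide. In general, monotonicity gives $u^{\rm P}\le u^{\rm V}$ and
$$w_a^{\rm P}=\mathcal L_a(u^{\rm P};\mathcal P)\le\mathcal L_a(u^{\rm P};\mathrm{all})\le\mathcal L_a(u^{\rm V};\mathrm{all})=w_a^{\rm V}.$$
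Let $\mathcal D_y$ be positive and strictly increasing, and suppose that $E_{\rm poly}=E_{\rm VAMP}$. Then equality holds for $a=x$, so $\Delta_x=0$. Since $\mathcal L_x(\cdot\,;\mathrm{all})$ increases strictly in $u_y$, we also get $u^{\rm P}_y=u^{\rm V}_y$. Hence $w^{\rm P}_y=w^{\rm V}_y$, and so $\Delta_y=0$. By Lemma A.2, $\mu_y$ is determinate. ∎

## B Proof of the Lower Bounds

We treat two regimes together. In *regime I*, $N$ is fixed. In *regime II*, (A3) holds and $1\le N=o(N_*/\log d)$. Since $\lambda^2f(\lambda)$ is integrable and eventually nonincreasing,
$$N_*^3/d=N_*^3f(N_*)\to0.\tag{7}$$
Thus $N\le d^{1/3}$ in both regimes.

### B.1 A perturbed model

Let $z,z'$ be standard Gaussian vectors, $\Gamma$ a standard Gaussian $n\times d$ matrix, and $\upsilon$ uniform on $[0,1]$, all independent. With $\eta=1/d$ and $c_\eta=m_y/(m_y+\eta^2)$, define
$$\theta_x=x^*+\eta z,\qquad\theta_y=(1+\eta\upsilon)A\theta_x,\qquad\theta_x^\circ=x^*,\qquad\theta_y^\circ=c_\eta\theta_y+\eta\sqrt{c_\eta}\,z'.$$
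In the perturbed model, $y$ is the channel output for the input $\theta_y^\circ$. Products are answered using $A'=O^{\sf T}\Sigma'Q$, where $\Sigma'=\Sigma+\varepsilon_0\Gamma$. We take $\varepsilon_0=0$ in regime I and $\varepsilon_0=d^{-10}$ in regime II.

**Lemma B.1.** *The total variation distance between the perturbed $(x^*,A',y)$ and the original $(x^*,A,y)$ tends to zero.*

*Proof.* We have $\|\theta_y^\circ-A'x^*\|=o_P(1)$. By (A2) and Pinsker's inequality, we may generate $y$ from $A'x^*$ instead. It remains to compare $A'$ with $A$ in regime II.

The Lebesgue density of $A$ is proportional to
$$\prod_if(\lambda_i)\Big/\Big(\prod_{i<j}|\lambda_i^2-\lambda_j^2|\prod_i\lambda_i^{|n-d|}\Big).$$
The matrix $A'-A$ is independent of $A$ and has norm at most $d^{-9}$ whp. Adding any matrix of that norm moves each singular value by at most $d^{-9}$. Since $f$ is bounded, all singular values and their gaps exceed $d^{-3}$ whp. The denominator then changes by a factor $1+o(1)$.

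Bounded variation gives
$$\mathbb E\Big\{1-\inf_{|t|\le d^{-9}}f(\Lambda+t)/f(\Lambda)\Big\}\le Cd^{-9}.$$
So whp the numerator is multiplied by at least $1-o(1)$. Each such translation therefore changes the law of $A$ by $o(1)$ in total variation, uniformly. ∎

We work in the perturbed model for the rest of Appendices B and C.

### B.2 Two frames

Let $\xi_x\sim\mathcal N(0,m_xI)$ have the direction of $Q\theta_x$ and an independent length, and put $\xi_y=\Sigma\xi_x$. Then $\xi_x$ is independent of $(x^*,\theta_x,\Sigma,\Gamma)$, and $\xi_y$ has the direction of $O\theta_y$. We call $\theta_a$ the target in the *coordinate frame*, and $\xi_a$ the target in the *spectral frame*. Both have squared norm $(m_a+o_P(1))D_a$. The matrices $Q$ and $O$ carry the first frame to the second.

Let $K_a$ be the span of the queries and answers so far on side $a$, viewed in either frame. A product consists of two steps.

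- The *forward step* adds the query to $K_a$ and carries it to the spectral frame.
- After multiplication by $\Sigma'$ or its transpose, the *backward step* adds the result on the other side and carries it to the coordinate frame.

The output $\hat x$ is added by a last forward step. Define the precision
$$\mathsf P_a=\frac{\|\theta_a\|^2}{m_a\operatorname{dist}(\theta_a,K_a)^2}=\frac1{m_a}+\mathsf U_a+\mathsf W_a.$$
The *gain* of a step is the increase it causes in $\mathsf P_a$. The quantities $\mathsf U_a$ and $\mathsf W_a$ are the total gains of the forward and backward steps. Whenever the final $\mathsf P_x$ is bounded,
$$\|\hat x-x^*\|^2/d\ge1/\mathsf P_x-o_P(1).\tag{8}$$

Condition on $\Sigma,\Gamma,y$, the seed, the vectors $\theta_a,\theta_a^\circ,\xi_a$, and the past steps. Then $Q$ and $O$ are independent Haar matrices, conditioned on their values on $K_a+\operatorname{span}(\theta_a)$. Consequently every step that enlarges $K_a$ obeys the following rule.

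**(R)** Let $v\perp K_a$ be the new unit vector in the sending frame. Its image in the receiving frame is uniform among the unit vectors that are orthogonal to $K_a$ and make the same angle with the target.

An *artificial step* with a prescribed gain adds a vector drawn by this rule, at the corresponding angle.

**Lemma B.2.** *Fix a side $a$ and a frame, with target $\theta$, and fix $v\ge0$ and $\varepsilon>0$. Suppose that at most $N+2$ steps are received there, with total gain at most $v$, and that each starts from precision at most $C$. These steps can be generated, without changing the law of the process, from*

- *$O(N)$ observations $\sqrt\kappa\,\theta+z_j$, whose signal-to-noise ratios $\kappa$ sum to $v+\varepsilon$, and*
- *$N+2$ further independent standard Gaussian vectors.*

*Whp, each new vector lies in the span of these vectors and the current $K_a$. It is computed from them using $\|\theta\|$, independent randomness, and $O(1)$ new inner products with $\theta$.*

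*Proof.* Take $MN$ observations with $\kappa=(v+\varepsilon)/(MN)$. For a step of gain $\Delta$, use the next $\ell=\lfloor(1+1/M)\Delta/\kappa\rfloor+1$ of them. For a large constant $M$ the supply suffices. Their normalized sum is $\bar z=\sqrt{\ell\kappa}\,\theta+z$, with $z$ standard Gaussian and independent of the past.

Let $e$ be the projection of $\theta$ on $K_a^\perp$. Let $z_1$ be the component of $z$ along $e$, and $z_\perp$ its projection orthogonal to $K_a$ and $e$. Adding $\bar z$ to $K_a$ would give the gain
$$\frac{\|\theta\|^2}{m_a\|z_\perp\|^2}\Big(\sqrt{\ell\kappa}+\frac{z_1}{\|e\|}\Big)^2.$$
Whp, at all steps, $|z_1|\le\log d$, $\|e\|\ge c\sqrt d$ and $\|z_\perp\|^2=(1+o(1))D_a$. Since $\kappa\ge cd^{-1/3}$, this gain is $(1+o(1))\ell\kappa\ge\Delta$.

Project $\bar z$ and one unused Gaussian vector on $K_a^\perp$. The resulting plane then contains unit vectors at the required angle, and we choose one at random. The construction and its success event are invariant under the orthogonal maps fixing $K_a$ and $\theta$ pointwise. So on success the chosen vector has the law (R). On failure, draw from (R) directly. ∎

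### B.3 Gains in the coordinate frame

**Lemma B.3.** *Fix $w\in[0,\infty)^2$, $\varepsilon>0$ and a side $a$. Whp, there is no time at which $\mathsf W_a\le w_a$ and $\mathsf U_a\ge\mathcal D_a(w)+\varepsilon$.*

*Proof.* Put $P_*=1/\operatorname{mmse}_a(w_a)+\varepsilon$. Stop before any step that would make $\mathsf W_a>w_a$, or as soon as $\mathsf U_a\ge\mathcal D_a(w)+\varepsilon$. Call the second outcome *bad*. If the outcome is bad and $\mathsf P_a<P_*$, append an artificial backward step raising $\mathsf P_a$ to $P_*$. Its gain is at most $w_a-\mathsf W_a$.

Choose $\varepsilon'>0$ with $1/P_*<\operatorname{mmse}_a(w_a+\varepsilon')-2\varepsilon'$. Consider a simulator that receives $\|\theta_a\|$, the observations of Lemma B.2 with total ratio $w_a+\varepsilon'$, and also $y$ if $a=y$. It may request $O(N)$ inner products with $\theta_a$.

This simulator can run the whole process. Given $\|\theta_a\|$, the spectral data and all the variables of the other side, including its Haar matrix, are independent of $(\theta_a,\theta_a^\circ)$, and of $y$ too if $a=y$. So it can sample them. It performs the forward steps on side $a$ by (R), and the backward steps by Lemma B.2. It returns the projection $\hat\theta$ of $\theta_a$ on $K_a$. Up to probability $o(1)$, the bad outcome implies
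$$\|\theta_a\|^2\le2m_aD_a,\qquad\|\hat\theta-\theta_a^\circ\|^2\le D_a\big(\operatorname{mmse}_a(w_a+\varepsilon')-\varepsilon'\big).\tag{9}$$
We show in three steps that (9) is unlikely.

*A product law.* Define a reference law under which $\theta_a=\theta_a^\circ+\eta z''$, with $z''$ an independent standard Gaussian vector. The entries of $\theta_x^\circ$ are i.i.d. copies of $X$, and the pairs $((\theta_y^\circ)_i,y_i)$ are i.i.d. copies of $(G,Y)$.

For $a=x$ this is the actual law. For $a=y$ the two differ only in the law of $\|\theta_y\|$. Its actual density at $r$ is at most $2/(\eta r)$, and its reference density is $e^{-o(n)}$ when $r^2/n=m_y+o(1)$. So the likelihood ratio is at most $e^{o(d)}$ whp. It suffices to bound the reference probability of (9) by $e^{-cd}$.

*Removing the inner products.* Condition on $\theta_a^\circ$, on $y$ if $a=y$, on the observations, and on the simulator's randomness. Then $\theta_a$ is Gaussian with covariance $\sigma^2I$, where $\sigma^2\ge\eta^2/2$.

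We may take the requested directions $v_1,\dots,v_k$ orthonormal, with answers $t_1,\dots,t_k$ and $k=O(N)$. Given the norm and the first $j$ answers, the component of $\theta_a$ orthogonal to $v_1,\dots,v_j$ is a Gaussian vector conditioned on its norm. By induction on $j$, the joint density of $(\|\theta_a\|^2,t_1,\dots,t_k)$ is a product of $k$ Gaussian densities of variance $\sigma^2$ and one scaled noncentral $\chi^2$ density. The latter is evaluated at $\|\theta_a\|^2-\sum_jt_j^2$ and is at most $1/(2\sigma^2)$.

The joint density is therefore at most $d^{O(N)}$. On (9), the answers lie in a fixed box of volume $d^{O(N)}$. At the cost of a factor $d^{O(N)}=e^{o(d)}$ in probability, we may replace them by independent uniform guesses from this box.

*The scalar bound.* Now $\hat\theta$ is a randomized function of the side information and of a Gaussian observation of $\theta_a^\circ$ with ratio $w_a+\varepsilon'$. Indeed, observations of $\theta_a$ are degraded observations of $\theta_a^\circ$. Write $\Theta$ for one coordinate of $\theta_a^\circ$, and $\mathcal O$ for its data. Conditional independence of the coordinates gives
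$$\mathbb Ee^{-\beta\|\hat\theta-\theta_a^\circ\|^2}\le\Big(\mathbb E\sup_b\mathbb E\{e^{-\beta(\Theta-b)^2}\mid\mathcal O\}\Big)^{D_a}.$$
As $\beta\downarrow0$, the lower limit of $\inf_b\mathbb E\{(1-e^{-\beta(\Theta-b)^2})/\beta\mid\mathcal O\}$ is at least $\operatorname{Var}(\Theta\mid\mathcal O)$. To see this, apply Fatou's lemma along minimizers converging in $[-\infty,\infty]$. By Fatou's lemma again, for small fixed $\beta$ the bracket is at most $1-\beta(\operatorname{mmse}_a(w_a+\varepsilon')-\varepsilon'/2)$. Markov's inequality bounds the probability of (9) by $e^{-\beta\varepsilon'D_a/2}$. ∎

### B.4 Gains in the spectral frame

A *span procedure* with parameter $u>0$ starts from the two vectors $\sqrt{u_a}\,\xi_a+z_a$ and $O(N)$ further vectors. The $z_a$ and the further vectors are independent standard Gaussians. The procedure makes $N$ products with $\Sigma'$ or its transpose. Each query must lie in the span of the starting vectors and earlier answers on its side.

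The choice of query may depend on the earlier answers and on auxiliary data. These data include $\Sigma$, $\xi_x$ and the starting vectors, and are jointly independent of $\Gamma$. Let $S_a$ be the final span on side $a$.

**Lemma B.4.** *Fix $\bar u>0$. There is a class $\mathcal F$ containing $0$, depending only on the model, the regime and $\bar u$, such that every span procedure with $u_y\le\bar u$ satisfies*
$$\operatorname{dist}(\xi_a,S_a)^2/D_a\ge\mathcal E_a(u;\mathcal F)-o_P(1),\qquad a\in\{x,y\}.$$
*In regime I, we can take $\mathcal F=\mathcal P$. In regime II, we can take a set $\mathcal H$ of entire functions that is compact under locally uniform convergence. If $f$ has a power-law tail, then $\mathcal H\subset\mathcal P$, so we can again take $\mathcal F=\mathcal P$.*

The proof is in Appendix C.

**Lemma B.5.** *Fix $u\ge0$ with $u_y<\bar u$, and $\varepsilon>0$. Whp, there is no time at which $\mathsf U\le u$ and $\mathsf W_a\ge\mathcal L_a(u;\mathcal F)+\varepsilon$ for some $a$.*

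*Proof.* Stop before any step that would violate $\mathsf U\le u$, or as soon as the stated event occurs on some side $a$. In the second case, put $P_*=1/\mathcal E_a(u;\mathcal F)+\varepsilon$. If $\mathsf P_a<P_*$, raise it to $P_*$ by an artificial forward step, whose gain is at most $u_a-\mathsf U_a$.

Generate the forward steps on both sides by Lemma B.2, with total ratios $u'=u+(\varepsilon',\varepsilon')$. An orthogonal recombination turns the observations on each side into one observation of ratio $u_a'$ and independent Gaussian vectors. The process uses $\Gamma$ only through its products. So whp it is a span procedure with $K_a\subset S_a$.

The stated event thus gives $\operatorname{dist}(\xi_a,S_a)^2/D_a\le1/P_*+o_P(1)$. For small $\varepsilon'$ we have $1/P_*<\mathcal E_a(u';\mathcal F)$, and Lemma B.4 shows that the event has vanishing probability. ∎

### B.5 Proof of Theorems 1(a), 2(b) and 2(c)

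Let $N$ be fixed. We claim that after each step,
$$\mathsf U\le u^{\rm P}+o_P(1),\qquad\mathsf W\le w^{\rm P}+o_P(1).\tag{10}$$
This holds initially. A forward step leaves $\mathsf W$ unchanged, so Lemma B.3 and continuity of $\mathcal D$ preserve (10). A backward step leaves $\mathsf U$ unchanged, so Lemma B.5 and continuity of $\mathcal L$ preserve it. Hence $\mathsf P_x\le1/E_{\rm poly}+o_P(1)$ at the end, and (8) proves Theorem 1(a).

In regime II, call $(u,w)$ a *barrier* if $\mathcal D(w)<u$ and $\mathcal L(u;\mathcal F)<w$. At the first step violating one of $\mathsf U\le u$ and $\mathsf W\le w$, the other still holds. By Lemmas B.3 and B.5, whp there is no such step. Applying Lemma B.3 once more, together with (8), gives
$$\|\hat x-x^*\|^2/d\ge\operatorname{mmse}_x(w_x)-o_P(1).\tag{11}$$
Under the assumptions of Theorem 2(c), stability and continuity provide barriers for $\mathcal F=\mathcal P$ with $w$ arbitrarily close to $w^{\rm P}$. This proves that part.

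For Theorem 2(b), we have $u_y^{\rm V}\ge\mathcal D_y(0)>0$, and so $w_x^{\rm V}>0$. Take $\bar u=u^{\rm V}_y+1$. By compactness and Fatou's lemma, the infimum defining $\mathcal E_a(u^{\rm V};\mathcal H)$ is attained. By (6), the unrestricted minimizers are $1/(s+\zeta)$ and $s/(s+\zeta)$. They have a pole, so neither agrees with an entire function almost everywhere on $[\lambda_0^2,\infty)$. Hence $\mathcal L(u^{\rm V};\mathcal H)<w^{\rm V}$.

Take $w_y=w_y^{\rm V}$, take $w_x$ slightly below $w_x^{\rm V}$, and take $u$ slightly above $u^{\rm V}$. This is a barrier, and (11) proves the claim. ∎

## C Proof of Lemma B.4

Put $s_i=\lambda_i^2$, padded with zeros. Consider a vector on side $a$ obtained from the starting vectors and further independent Gaussian vectors, using fixed linear combinations and products with $\Sigma,\Sigma^{\sf T}$. Write the informative vector on the observation side as $\xi_y+\sqrt\tau z_y$. Its contribution to coordinate $i$ is multiplied by $\lambda_iF(s_i)$ if $a=x$, and by $F(s_i)$ if $a=y$, for some polynomial $F$.

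Given $\Sigma$, the coordinates of the difference between this vector and $\xi_a$ are independent centered Gaussians. Given the informative vector on the signal side, each coordinate of $\xi_x$ has variance $1/\gamma$. Therefore
$$\text{coordinate $i$ of the difference has variance at least }\varphi_a(F;s_i).\tag{12}$$

### C.1 A fixed number of products

The space $S_a$ is contained in the span of all alternating products of length at most $N$ applied to the starting vectors. This is a spanning set of bounded size. Discard the coordinates with $s_i>T$, which can only decrease the distance.

By the law of large numbers, the normalized Gram matrix of the spanning set and $\xi_a$ converges. A combination of the spanning vectors with limiting norm zero has polynomial coefficients that vanish almost everywhere on $[0,T]$ for the spectral law. Almost surely it is then zero for finite $d$ as well. After removing these combinations, the limiting Gram matrix of the spanning set is invertible, so the squared distance converges. By (12), its limit is at least
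$$\min_{\deg F\le N}\int_{[0,T]}\varphi_a(F;s)\,d\mu_a.$$
As $T\to\infty$, the minimizers stay bounded modulo polynomials that do not affect the integral. Passing to a convergent subsequence and using Fatou's lemma gives the lower bound $\mathcal E_a(u;\mathcal P)$.

### C.2 Reduction to finitely many programs

We now work in regime II, and write $L=N_*$.

*Independent noise.* Suppose that a unit query $v$ is answered by $\Sigma v+\varepsilon_0z$, with a fresh standard Gaussian $z$, and similarly for the transpose. This noisy oracle can emulate products with $\Sigma'$. Indeed, we may take $v$ orthogonal to the earlier queries on its side. The component of $\Sigma'v$ in the span of the earlier queries on the other side is determined by their answers. On the orthogonal complement of that span, $\Gamma v$ is a fresh Gaussian vector. The emulated answer lies in the span of those queries and the noisy answer. So it suffices to treat span procedures with the noisy oracle.

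*Rounding.* Process the starting vectors and the answers in order, maintaining a basis of each span. Whp, $\|\Sigma\|\le d$, and each new vector has norm at most $d^C$ and distance at least $\varepsilon_0$ from the current span.

Express its exact Gram–Schmidt unit vector as a combination of the new vector and the current basis. While that basis is nearly orthonormal, the coefficients are at most $d^C$ in size, and the coefficient of the new vector is at least $d^{-C}$. Round them to multiples of $d^{-C'}$, for a large constant $C'$, and append the resulting vector to the basis. It gives the correct span and lies within $d^{C-C'}$ of the exact Gram–Schmidt vector. The exact vectors are orthonormal, so the basis stays nearly orthonormal and the errors do not accumulate.

Before submitting a query, round its coefficients in this basis to the same grid. The mean of the answer moves by at most $d^{C-C'}$, while its noise has scale $\varepsilon_0$. For large $C'$, the law of the whole procedure changes by $o(1)$ in total variation. Finally, round the coefficients of the projection of $\xi_a$ on $S_a$, and call the result $\hat\xi$.

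The vector $\hat\xi$ is produced by a *program*, consisting of the sides of the queries and $O(N^2)$ grid numbers of size at most $d^C$. There are at most $e^{CN^2\log d}$ programs. Each defines a polynomial $F$ as in (12), with degree at most $N$ and coefficients at most $d^{CN}$.

*The union bound.* Set
$$\kappa=\frac{LN\log d}{d}.$$
By (7) and $N\log d=o(L)$,
$$\frac{(N\log d)^2}{d}=o(\kappa),\qquad\kappa L\to0,\qquad\frac{\kappa d}{L^2}\to0.\tag{13}$$
For a fixed program, (12) gives
$$\mathbb E\{e^{-\kappa\|\hat\xi-\xi_a\|^2}\mid\Sigma\}\le\prod_i\big(1+2\kappa\varphi_a(F;s_i)\big)^{-1/2}.$$
Apply Markov's inequality and a union bound, noting that $N^2\log d=o(\kappa d)$. Whp, every program satisfies
$$\frac{\|\hat\xi-\xi_a\|^2}{D_a}\ge J_d(F)-o(1),\qquad J_d(F):=\frac1{D_a}\sum_{i=1}^{D_a}\frac{\log(1+2\kappa\varphi_a(F;s_i))}{2\kappa}.\tag{14}$$
In particular, the program actually run has $J_d(F)\le m_a+1$ whp.

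### C.3 The logarithmic integral

Let $\hat\pi$ be the empirical law of the $\lambda_i$. It converges weakly to the law of $\Lambda$. Chernoff's bound on a grid of $d$ quantiles shows that whp every interval $I$ satisfies
$$\mathbb P(\Lambda\in I)\le2\hat\pi(I)+C\log d/d.\tag{15}$$
Fix a deterministic sequence of spectra with these two properties. Let $F_d$ be any polynomials of degree at most $N$, with coefficients at most $d^{CN}$ and $J_d(F_d)\le m_a+1$. By (14), it suffices to prove that
$$\liminf_dJ_d(F_d)\ge\mathcal E_a(u;\mathcal H).\tag{16}$$

Put $\ell(\lambda)=\log(1+\kappa F_d(\lambda^2)^2)$. For $s\ge1$ we have $\varphi_a(F;s)\ge F(s)^2/\bar u$, so $\int_{\lambda_0}^L\ell\,d\hat\pi\le C\kappa$. On $[\lambda_0,L]$, the function $\ell$ is at most $CN\log d$, and each superlevel set is a union of at most $N+1$ intervals. Integrating (15) over the levels and using (13) gives, for large $d$,
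$$\int_{\lambda_0}^L\ell f\,d\lambda\le2\int_{\lambda_0}^L\ell\,d\hat\pi+\frac{C(N\log d)^2}{d}\le C_1\kappa.\tag{17}$$
The constant $C_1$ depends only on the model and $\bar u$.

For real $t$, set $\lambda=(\lambda_0^2+t^2)^{1/2}$, $R(t)=F_d(\lambda^2)$ and $\tilde f(t)=f(\lambda)|t|/\lambda$. By (A3), $\int|\log\tilde f|/(1+t^2)\,dt<\infty$. Let $\Pi_z$ denote the Poisson kernel of the upper half-plane.

Factor $1+R^2=|T|^2$ on the real line, where the polynomial $T$ has all its zeros in the lower half-plane. For $\operatorname{Im}z\ge0$, the maximum principle and the position of the zeros give $|R(z)|\le|T(z)|\le|T(z+i)|$. Hence
$$\log|R(z)|^2\le\int\Pi_{z+i}(t)\log(1+R(t)^2)\,dt.\tag{18}$$
We have $\Pi_{z+i}\le1$, and $\Pi_{z+i}(t)\le C/(1+t^2)$ for $z$ in a compact set. We split the integral into three contributions.

*The range $\lambda>L$.* Here $\log(1+R^2)\le CN\log(d\lambda)$. The contribution is $O(N\log d/L)=o(1)$.

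*The term $\ell$ on $\lambda\le L$.* The range $|t|\le1/L$ contributes $O(N\log d/L)$. On the rest, monotonicity of $\lambda^2f$ and $f(L)=1/d$ give
$$\frac1{(1+t^2)\tilde f(t)}\le C\Big(L+\frac d{L^2}\Big).$$
By (17) and (13), the contribution is at most $C\kappa(L+d/L^2)=o(1)$.

*The remainder $\ell'=\log(1+R^2)-\ell$ on $\lambda\le L$.* We have
$$e^{\ell'}\le1+\frac{R^2}{1+\kappa R^2}\le1+\frac\ell\kappa,\qquad\ell'\le e^{\ell'}\tilde f+|\log\tilde f|.$$
By (17), the contribution is at most $2(1+C_1)+\int\Pi_{z+i}|\log\tilde f|$.

Thus, locally uniformly on $\operatorname{Im}z\ge0$,
$$\log|F_d(\lambda_0^2+z^2)|^2\le\Phi(z)+o(1),\qquad\Phi(z):=2(1+C_1)+\int\Pi_{z+i}|\log\tilde f|\,dt.$$
Let $\mathcal H$ be the set of entire functions, real on the real line, that satisfy this bound without the $o(1)$. The map $z\mapsto\lambda_0^2+z^2$ takes the closed upper half-plane onto $\mathbb C$. So by Montel's theorem, $\mathcal H$ is compact, and every subsequence of $(F_d)$ has a further subsequence converging locally uniformly to some $F\in\mathcal H$.

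Since $\kappa\to0$, the summand in (14) then converges to $\varphi_a(F;s)$ uniformly on bounded sets. It is nonnegative, so weak convergence of the spectrum gives (16).

Finally, a power-law tail gives $|\log\tilde f(t)|\le C(1+|\log|t||)$, and so $\Phi(z)\le C\log(2+|z|)$. By Liouville's theorem, every member of $\mathcal H$ is then a polynomial. ∎

## D Proof of the Upper Bounds

### D.1 Filters and safeguards

Let $\mathcal F$ be either the polynomials of degree at most $k$, or all functions, and use the parameters from (4). Choose $F_t,H_t$ to maximize the quotients in (5) at $u^t$, scaled so that
$$\int sF_t\,d\mu_x=w_x^{t+1},\qquad\int H_t\,d\mu_y=1.$$
Take $F_t=0$ if $w_x^{t+1}=0$. If $u_y^t=0$, take $p^t=0$ and $H_t=1$, and omit the terms involving $\tau_t$ or $e_y$ below.

The denominators in (5) then equal $w_x^{t+1}$ and $\nu_{t+1}$. Optimality of $H_t$ under the addition of a constant gives
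$$\int sH_t\,d\mu_y=\gamma_t\nu_{t+1}.\tag{19}$$
When $\mathcal F$ consists of all functions and $u_y^t>0$, both filters are multiples of $1/(s+\gamma_t\tau_t)$.

The first safeguard clips the entries of (1) at a level tending slowly to infinity.

The second is needed only for polynomial filters, whose operator norm may diverge. Let $\mathsf T$ be the linear map $(r^t,p^t)\mapsto(h^{t+1},b^{t+1})$ in (3). Let $K_a$ be the span of the queries and answers so far, together with $r^t,p^t$. We evaluate $\mathsf T$ on a basis of $K_x\times K_y$, and replace its input by a minimizer of
$$\|\mathsf T(r,p)\|\quad\text{over }(r,p)\in K_x\times K_y\text{ with }\|(r,p)-(r^t,p^t)\|\le\varepsilon_{t,d}\sqrt d.\tag{20}$$
Here $\varepsilon_{t,d}\to0$ slowly. For fixed $t$ and $k$, the number of products is bounded, and (20) is a convex problem of bounded dimension.

**Proposition D.1.** *The clipping levels and the $\varepsilon_{t,d}$ can be chosen so that, for each fixed $t$, $\|\hat x^t-x^*\|^2/d\to\operatorname{mmse}_x(w_x^t)$ in probability.*

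*Proof.* Use the steps of Section B.2 in the original model, with targets $x^*$ and $g$. For rational filters, count $h^{t+1}$ and $b^{t+1}$ as one backward step each.

Each step adds at most one orthonormal vector to $K_x+\operatorname{span}(x^*)$ or $K_y+\operatorname{span}(g)$. Call that vector *fresh* if the step is forward, and a *response* if it is backward. Count $x^*/\|x^*\|$ as fresh, and let $V_a$ be the span of the fresh vectors on side $a$. Haar conditioning gives two facts.

1. The responses, multiplied by $\sqrt{D_a}$, are within $o_P(\sqrt d)$ of independent standard Gaussian vectors $z_j$. These are independent of $(x^*,g,y)$.
2. The spectral images of the fresh vectors are normalized projections of independent standard Gaussian vectors, independent of $\Sigma$. Each projection removes a vector of norm $O_P(1)$.

If $\mathbb E\psi(\Lambda)^2<\infty$, then $\max_i|\psi(\lambda_i)|=o_P(\sqrt d)$. So the removed vectors remain negligible after any square integrable filter. We may therefore compute inner products of filtered vectors from $V_x,V_y$ by the law of large numbers. This holds uniformly over bounded coefficients, since the dimensions are bounded.

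We prove by induction that, up to errors of norm $o_P(\sqrt d)$,
$$h^t=w^t_xx^*+\sum_jc_jz_j,\qquad b^t=\Big(1-\frac{\nu_t}{m_y}\Big)g+\sum_jc_j'z_j'.\tag{21}$$
Here $z_j,z_j'$ are the Gaussian vectors of fact 1 on the two sides. The random coefficients satisfy $\|c\|^2\to w_x^t$ and $\|c'\|^2\to\nu_t(1-\nu_t/m_y)$. For $t=0$ this is trivial.

*Denoising.* The vector $g$ is within $o_P(\sqrt n)$ of a vector of i.i.d. copies of $G$. By (A2), the channel outputs for these two vectors can be coupled to agree outside $o_P(n)$ coordinates. The clipped posterior means are bounded, and continuous in their Gaussian argument. So empirical second moments involving them, $x^*$, $g$ and the Gaussian vectors converge to their scalar counterparts. A finite net makes this uniform in $c,c'$. Letting the clipping level grow slowly removes the clipping from the limits. This gives the stated error at time $t$.

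Drop the index $t$, and put $e_x=x^*-r$ and $e_y=p-g$. Their scalar counterparts $\mathsf e_x,\mathsf e_y$ satisfy
$$\gamma\,\mathsf e_x=\frac{X-\hat X}{\operatorname{mmse}_x}+\sqrt{w_x}Z,\qquad\frac{\mathsf e_y}{\tau}=\frac{\hat G-G}{\operatorname{mmse}_y}+\frac{G-B}{\nu}.$$
A posterior error is orthogonal to its observations. It follows that
$$\mathbb E\,\mathsf e_x^2=\mathbb E\,X\mathsf e_x=\frac1\gamma,\qquad\mathbb E\,\mathsf e_y^2=\tau,\qquad\mathbb E\,Z\mathsf e_x=\mathbb E\,G\mathsf e_y=\mathbb E\,B\mathsf e_y=0.\tag{22}$$
Each Gaussian variable in (21) is a linear function of $Z$, or of $(G,B)$, plus an independent part. Thus $e_x,e_y$ are asymptotically orthogonal to all responses, and $e_y$ is asymptotically orthogonal to $g$. Once $r,p$ have been added by forward steps, each $e_a$ is within $o_P(\sqrt d)$ of $V_a$.

*The linear step.* First suppose that $e_a\in V_a$ exactly. Then (3) gives
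$$h^{t+1}-w_x^{t+1}x^*=\big(A^{\sf T}AF_t(A^{\sf T}A)-w_x^{t+1}I\big)e_x+F_t(A^{\sf T}A)A^{\sf T}e_y,$$
$$g-b^{t+1}=H_t(AA^{\sf T})Ae_x+\big(H_t(AA^{\sf T})-I\big)e_y.$$
All four filters are square integrable, and the two that preserve a side have mean zero. By fact 2 and (22), these two vectors are asymptotically orthogonal to $V_x$ and $V_y$, respectively. Their normalized squared norms tend to $w_x^{t+1}$ and $\nu_{t+1}$. By (19), $\langle g,g-b^{t+1}\rangle/n\to\nu_{t+1}$. Fact 1 now gives (21) at time $t+1$.

For rational filters $\mathsf T$ is bounded, so an $o_P(\sqrt d)$ distance from $V_a$ has no effect.

For polynomial filters, (10) and Lemma B.1 show that $x^*$ and $g$ are at distance at least $c\sqrt d$ from $K_x$ and $K_y$ whp. The small part of $e_a$ outside $V_a$ is therefore a small vector of $K_a$ plus an $o_P(1)$ multiple of the target. Removing the former, and rescaling $p$, gives a pair $(\bar r,\bar p)\in K_x\times K_y$ within $o_P(\sqrt d)$ of $(r,p)$, with $x^*-\bar r\in V_x$ and $\bar p-g\in V_y$. Choose $\varepsilon_{t,d}$ so that this pair is feasible in (20) whp.

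Write $v=\mathsf T(\bar r,\bar p)$, and let $v+\Delta$ be the actual output. Minimality gives $\|\Delta\|^2\le2|\langle v,\Delta\rangle|$, so $\|\Delta\|=O_P(\sqrt d)$. On the singular values below a fixed level, $\mathsf T$ is bounded, so that part of $\Delta$ is $o_P(\sqrt d)$. By fact 2, the part of $v$ above that level has limiting normalized norm tending to zero as the level grows. Hence $\langle v,\Delta\rangle=o_P(d)$ and $\|\Delta\|=o_P(\sqrt d)$. This completes the induction. ∎

### D.2 Proof of Theorems 1(b) and 2(a)

The maps $\mathcal L$ for polynomials of degree at most $k$ are continuous and monotone, and they increase to $\mathcal L(\cdot\,;\mathcal P)$. So for each $t$, their iterates increase to the iterate for $\mathcal P$. Choosing $t$ and then $k$ large in Proposition D.1 proves Theorem 1(b).

For Theorem 2(a), use the rational filters. An iteration requires $v$ and $A^{\sf T}v$, where
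$$(AA^{\sf T}+\zeta I)v=p^t-Ar^t,\qquad\zeta=\gamma_t\tau_t.$$
The squared energy norm of $v$ is at most $2\|p^t\|^2/\zeta+2\|r^t\|^2=O_P(d)$.

We solve this system by conjugate gradients, using the standard treatment of outliers [AL86]. By (A3), the expected number of singular values above $N_*$ is at most
$$d\int_{N_*}^\infty f\,d\lambda\le dN_*f(N_*)=N_*.$$
Take the polynomial that equals one at zero and vanishes at the corresponding eigenvalues of $AA^{\sf T}+\zeta I$. It is at most one in modulus on $[\zeta,\zeta+N_*^2]$. Multiply it by the normalized Chebyshev polynomial of degree $j$ for that interval. This shows that $O_P(N_*)+j$ iterations give relative energy error at most $2e^{-cj/N_*}$.

If $N/N_*\to\infty$, then for any fixed number of outer iterations we obtain $v$ and $A^{\sf T}v$ with error $o_P(\sqrt d)$. Such errors stay $o_P(\sqrt d)$ under the bounded map $\mathsf T$. They also stay so under the clipped denoisers, by the continuity used above, provided that the clipping levels grow slowly enough. So the error converges to $\operatorname{mmse}_x(w_x^t)$ for every fixed $t$. Letting $t$ grow slowly with $d$ gives $E_{\rm VAMP}$. ∎
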